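# LEARNING FROM REVIEWS: SHORT PROOFS AND TWO CORRECTIONS

Claude

*Autonomous unpublished manuscript*

This paper revisits the four main theorems of Acemoglu, Makhdoumi, Malekian, and Ozdaglar (2022) on Bayesian learning from online reviews. Under their assumptions, we give short proofs of both full history theorems and of the theorem that strict separation yields complete learning from summary statistics. Two of their claims are false as stated: the sufficiency of weak separation, and the formula for the speed of learning under summary statistics. We give counterexamples and prove replacements. With two review categories and negative selection, weak separation is equivalent to learning on average. Under strict separation, summary statistics are never faster than the ordered record of the same categories. Under that condition we also find their exact speed with positive selection, and with negative selection when there are two categories.

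KEYWORDS: Bayesian learning, martingales, online reviews, selection effect, speed of learning, summary statistics.

## 1. INTRODUCTION

CUSTOMERS WHO READ ONLINE REVIEWS learn from a selected sample, because who buys a product depends on what earlier reviews said. Acemoglu, Makhdoumi, Malekian, and Ozdaglar (2022), henceforth AMMO, model this *selection effect* and state four main theorems. Theorems 1 and 2 concern whether and how fast customers learn from the full history of reviews. Theorems 3 and 4 ask the same questions when customers see only counts. We keep this numbering and their assumptions, and make three contributions.

First, we give short proofs, at full strength, of Theorem 1, Theorem 2, part 1 of Theorem 3, and the necessity claim in part 2 of Theorem 3. The central result is that a strict separation condition yields complete learning from counts, even though beliefs need not form a martingale. AMMO derive a recursion for the distribution of counts, compare it with binomial distributions by induction, and convert the comparison into tail bounds on beliefs. We use a single inequality: the posterior estimates quality at least as well as a threshold test does. Similarly, one covariance identity proves complete learning under full history, including the boundary case that AMMO treat separately. The martingale law of large numbers replaces their two couplings in Theorem 2.

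Second, we do not prove the remaining claims of these theorems, because they are false. Example 1 satisfies the hypotheses of part 2 of their Theorem 3 and weak separation, yet beliefs do not converge almost surely to the truth. Example 2 satisfies the hypotheses of their Theorem 4, yet the speed differs from their formula.

Third, we prove replacements. With two categories and negative selection, weak separation characterizes learning on average. Under strict separation, learning from counts is exponentially fast and no faster than learning from the ordered record. We determine its exact speed under positive selection, and under negative selection with two categories. In other cases we obtain only bounds. The negative selection formula is the one result that needs a longer argument. Neither the short proofs nor the refutations depend on it.

Our tools come from several literatures. That a belief martingale can settle only where actions are uninformative is the idea of Smith and Sørensen (2000). Ifrach, Maglaras, Scarsini, and Zseleva (2019) study a closely related review model with full history. Deducing posterior consistency from a good test goes back to Schwartz (1965), and Kovalenko and Lukyanov (2026) compare the posterior with a majority count in a model where the whole record is visible. We apply Markov's inequality to likelihood ratios as Algoet and Cover (1988) do. Our positive selection argument uses a least favorable alternative, as in Huber (1965) and the adversarial testing problem of Brandão, Harrow, Lee, and Peres (2020). The optimization over paths under negative selection is in the spirit of large deviations for urns (Franchini (2017)). The proofs invoke no result of these papers or of AMMO.

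Section 2 sets out the model. Sections 3 and 4 treat full history and summary statistics, Section 5 compares them, and Section 6 concludes. Appendix A contains the proofs.

## 2. ENVIRONMENT

### 2.1. *Purchases and Reviews*

A product has price $p$ and quality $Q\in\{0,1\}$, each value having prior probability $1/2$. Customers arrive in sequence. Each has an ex ante type $\theta$ and an ex post shock $\zeta$, drawn from fixed distributions. All draws are independent of one another and of $Q$.

A customer who assigns probability $q$ to $Q=1$ buys when $\theta+\mathbb E[\zeta]+q-p\ge0$. She then receives utility $u=\theta+\zeta+Q-p$. Finitely many thresholds, the lowest $\underline\lambda$ and the highest $\bar\lambda$, cut the real line into intervals, and her review names the interval containing $u$. One review may stand for staying silent, and we discard reviews whose interval is empty. The top review, left when $u\ge\bar\lambda$, is called a *like* and denoted $\overline K$. The action set $\mathcal A$ consists of the reviews and "no purchase," denoted $N$.

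ASSUMPTION 1: *The distribution functions of $\theta$ and $\zeta$ are continuous, and strictly increasing on the supports $[\underline\theta,\bar\theta]$ and $[\underline\zeta,\bar\zeta]$. Moreover, $\bar\zeta+\bar\theta-p>\bar\lambda$ and $\underline\zeta+\bar\theta-p+1<\underline\lambda$.*

Infinite endpoints are allowed if the two inequalities hold for all sufficiently high types. Let $\Delta=p-\mathbb E[\zeta]-\bar\theta$, so that a purchase has positive probability exactly when $q>\Delta$.

ASSUMPTION 2: $\Delta<0$.

### 2.2. *Rating Systems*

The platform fixes $m\ge2$ disjoint nonempty categories $T_1,\dots,T_m\subseteq\mathcal A$ and records the actions in their union $T$. Let $x_n\in\{1,\dots,m\}$ be the category of the $n$th recorded action $a$, and set

$$\pi_Q(i,q)=\mathbb P[a\in T_i\mid a\in T,q,Q],\qquad \boldsymbol\pi_Q(q)=(\pi_Q(i,q))_{i\le m}.$$

After $n$ records, the platform displays a rating $\Omega_n$.

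- Under *full history*, each action in $\mathcal A$ is its own category and $\Omega_n=(x_1,\dots,x_n)$.
- Under *summary statistics*, $\Omega_n$ is the vector of counts $S_n(i)=\#\{s\le n:x_s=i\}$.

The belief is $q_n=\mathbb P[Q=1\mid\Omega_n]$, with odds $l_n=q_n/(1-q_n)$. Write $\mathbb P_Q$ and $\mathbb E_Q$ for probability and expectation given quality $Q$. All customers arriving between two records see the same rating, so

$$\mathbb P_Q[x_{n+1}=i\mid x_1,\dots,x_n]=\pi_Q(i,q_n).\tag{1}$$

Up to a shift of index, this is the process in AMMO's equations (5), (7), and (8).

Learning is *complete* if $q_n\to Q$ almost surely. It occurs *on average* if $\frac1n\sum_{s<n}|q_s-Q|\to0$ almost surely. The *speed of learning* is the almost sure limit, when it exists, of

$$\rho_n=-\tfrac1n\log|q_n-Q|.$$

Let $D(\mu\|\nu)=\sum_{i:\mu_i>0}\mu_i\log(\mu_i/\nu_i)$ be the Kullback–Leibler divergence, and let $d(y\|y')$ be its value for Bernoulli distributions with means $y$ and $y'$. Define

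$$D_Q=D\big(\boldsymbol\pi_Q(Q)\,\big\|\,\boldsymbol\pi_{1-Q}(Q)\big).$$

## 3. FULL HISTORY

### 3.1. *Complete Learning*

THEOREM 1: *Consider full history under Assumption 1, with any prior in $(0,1)$.*

1. *If $\Delta\le0$, learning is complete.*
2. *If $\Delta>0$, learning fails with positive probability. In fact, it fails almost surely when $Q=0$.*

At belief $q$, the covariance between quality and the indicator of a like is $q(1-q)[\pi_1(\overline K,q)-\pi_0(\overline K,q)]$. Because beliefs converge, this covariance vanishes in the limit. When $\Delta\le0$, it can vanish only at $q=0$ or $q=1$.

### 3.2. *Speed of Learning*

THEOREM 2: *Under Assumptions 1 and 2, the speed of learning with full history is $D_Q>0$.*

The log odds are a sum of bounded increments whose conditional means converge. The law of large numbers for such sums does not require independence.

## 4. SUMMARY STATISTICS

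### 4.1. *Separation and Selection*

For a nonempty proper set $B$ of categories, write $\pi_Q(B,q)=\sum_{i\in B}\pi_Q(i,q)$ and define the *gap*

$$\delta=\min_{q\in[0,1]}\pi_1(B,q)-\max_{q\in[0,1]}\pi_0(B,q).$$

DEFINITION 1: Separation is *weak* if some $B$ has $\delta\ge0$, and *strict* if some $B$ has $\delta>0$.

AMMO also allow the two qualities to be ranked the other way, which amounts to replacing $B$ by its complement. Next, for $i<m$, let

$$h_Q(i,q)=\frac{\sum_{j>i}\pi_Q(j,q)}{\sum_{j\ge i}\pi_Q(j,q)}.$$

DEFINITION 2: Let $h_1(i,q)>h_0(i,q)$ for all $i<m$ and all $q$. Selection is *negative* if every $h_Q(i,\cdot)$ is strictly decreasing, and *positive* if every $h_Q(i,\cdot)$ is strictly increasing.

This is AMMO's Definition 3, whose conditional probabilities are products of consecutive $h_Q(i,q)$. When $m=2$, we write $f_Q(q)=\pi_Q(2,q)$. With negative selection, weak separation then means $f_1(1)\ge f_0(0)$, and strict separation means $f_1(1)>f_0(0)$.

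### 4.2. *Complete Learning*

THEOREM 3: *Consider summary statistics under Assumptions 1 and 2.*

1. *Under strict separation with gap $\delta$, we have $\mathbb E[(q_n-Q)^2]\le e^{-n\delta^2/2}$, and learning is complete.*
2. *For $m=2$ and negative selection, weak separation holds if and only if there is learning on average. In particular, it is necessary for complete learning.*

AMMO assert in part 2 that weak separation also suffices for complete learning. Step (c) of their argument uses a bound on the current belief as though it held at all earlier dates. The assertion can fail when $f_1(1)=f_0(0)$.

EXAMPLE 1: Let $p=0$ and let $\zeta$ be uniform on $[-4,4]$. Let $\theta$ have density $e^{-(\theta+1)}$ on $[-1,0]$ and density $1/(2e)$ on $(0,2]$. Buyers leave a like if $u\ge1$ and a dislike otherwise, and the platform reports these two counts. Both assumptions hold.

A buyer of type $\theta$ leaves a like with probability $(3+\theta+Q)/8$, and $\mathbb E[\theta\mid\theta\ge-q]=1-q$. Hence

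$$f_Q(q)=\frac{4+Q-q}{8}.$$

Selection is negative and $f_1(1)=f_0(0)$, so weak separation holds. Appendix A shows that when $Q=1$, almost surely $q_n\le1/2$ infinitely often.

### 4.3. *Speed of Learning*

AMMO's Theorem 4 states that, under strict separation, the speed is

$$D_Q^*=D\big(\boldsymbol\pi_Q(Q)\,\big\|\,\boldsymbol\pi_{1-Q}(1-Q)\big).$$

Their inequality (A-27) computes the $\mathbb P_1$-probability of counts typical of $Q=0$ as though beliefs along the way were near 1. But the belief is the same function of the counts under both qualities, and at those counts it is near 0.

To state the correction for $m=2$ with negative selection and strict separation, let

$$\alpha=f_0(0)<\beta=f_1(1)<\gamma=f_1(0).$$

The function $y\mapsto d(y\|\beta)-d(y\|\alpha)$ is affine and decreasing, with a zero $y^*\in(\alpha,\beta)$. Put $C=d(y^*\|\alpha)=d(y^*\|\beta)$ and

$$R_0=\min\big\{\sigma C+(1-\sigma)\,d(v\|\gamma):\ \sigma,v\in[0,1],\ \sigma y^*+(1-\sigma)v=\alpha\big\}.\tag{2}$$

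Define $R_1$ in the same way from $(\alpha,\beta,\gamma)=(1-f_1(1),\,1-f_0(0),\,1-f_0(1))$.

THEOREM 4: *Consider summary statistics under Assumptions 1 and 2 and strict separation with gap $\delta$.*

1. *Almost surely, $\delta^2/4\le\liminf\rho_n\le\limsup\rho_n\le D_Q$.*
2. *With positive selection, the speed of learning is $D_Q$.*
3. *With $m=2$ and negative selection, the speed of learning is $R_Q$.*

Formula (2) describes the likeliest way for a good product to acquire the rating of a bad one. For a share $\sigma$ of the time, its rating stays near $y^*$, where beliefs switch. It then collects favorable reviews at frequency $v$ from customers who believe it is bad.

EXAMPLE 2: Let $p=0$, let $\theta$ be uniform on $[-1,1]$, and let $\zeta$ be uniform on $[-2,2]$. Buyers leave a like if $u\ge1$ and a dislike otherwise. Both assumptions hold. A customer buys with probability $(1+q)/2$, and a buyer leaves a like with probability $(3+2Q-q)/8$.

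If the platform reports likes among all customers, then $f_Q(q)=(1+q)(3+2Q-q)/16$. Selection is positive, and separation is strict because $f_0(1)=4/16<5/16=f_1(0)$. When $Q=0$, the speed is $d(\frac3{16}\|\frac5{16})\approx0.040$, whereas $D_0^*=d(\frac3{16}\|\frac12)\approx0.211$. The upper bound in part 1 alone therefore refutes AMMO's formula.

If the platform instead reports likes among buyers, selection is negative with $(\alpha,\beta,\gamma)=(\frac38,\frac12,\frac58)$. The speed is $R_0\approx0.101$, whereas $D_0^*\approx0.032$ and $D_0\approx0.128$.

## 5. COMPARISON OF RATING SYSTEMS

PROPOSITION 1: *Fix categories that satisfy strict separation, under Assumptions 1 and 2.*

1. *If the platform displays the ordered record $(x_1,\dots,x_n)$, the speed is $D_Q$. Summary statistics are therefore never faster, and they are equally fast with positive selection.*
2. *The speed under summary statistics is strictly below $D_Q^*$ with positive selection. It is strictly above $D_Q^*$ with $m=2$ and negative selection.*

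Thus the advantage of summary statistics under positive selection, reported in part 2 of AMMO's Proposition 2, does not arise.

## 6. CONCLUSION

Martingale averaging and the optimality of the posterior suffice to prove AMMO's full history theorems and their strict separation theorem. Their weak separation claim and their speed formula for summary statistics need the corrections given above. Outside the cases in parts 2 and 3 of Theorem 4, we have not determined the speed under summary statistics or shown that it exists.

## APPENDIX A

### A.1. *Preliminaries*

We use the convergence theorem for nonnegative supermartingales and the following inequality (Hoeffding (1963), Azuma (1967)). If adapted variables $Y_s$ take values in an interval of length $c$, and $M_n=\sum_{s\le n}(Y_s-\mathbb E[Y_s\mid\mathcal F_{s-1}])$, then for $\epsilon>0$ and either sign,

$$\mathbb P[\pm M_n\ge n\epsilon]\le e^{-2n\epsilon^2/c^2}.\tag{A-1}$$

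By Borel–Cantelli, $M_n/n\to0$ almost surely.

LEMMA A-1: *Let Assumption 1 hold.*

1. *Under full history, each $\pi_Q(a,\cdot)$ is continuous and $\pi_0(N,q)=\pi_1(N,q)$. If $q>\Delta$, every review has positive probability under both qualities, and $\pi_1(\overline K,q)>\pi_0(\overline K,q)$.*
2. *If Assumption 2 also holds, then for any categories, $\pi_1(i,q)=e^{z(i,q)}\pi_0(i,q)$, where $z(i,\cdot)$ and $\pi_Q(i,\cdot)$ are continuous on $[0,1]$.*

PROOF: The review with interval $I$ has probability

$$\int_{\theta\ge p-\mathbb E[\zeta]-q}\mathbb P_\zeta[\theta+\zeta+Q-p\in I]\,dF_\theta(\theta),$$

which is continuous in $q$ because the distribution $F_\theta$ of $\theta$ has no atoms. For $\theta$ near $\bar\theta$, Assumption 1 puts $\lambda-\theta-Q+p$ in $(\underline\zeta,\bar\zeta)$ for every threshold $\lambda$ and both $Q$. For such $\theta$ the integrand is positive. For a like it is strictly larger at $Q=1$, and for no $\theta$ is it smaller. The purchase decision does not involve $Q$. This proves part 1.

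Under Assumption 2, every set of actions containing a review, including $T$, thus has a continuous positive probability on $[0,1]$. The only other possible category is $\{N\}$. For it, take $z=\log(\mathbb P[a\in T\mid q,Q=0]/\mathbb P[a\in T\mid q,Q=1])$. *Q.E.D.*

LEMMA A-2: *Let Assumptions 1 and 2 hold, and let $g(i,q)$ be continuous in $q$. If there is learning on average, then $\mathbb P_Q$-almost surely,*

$$\frac1n\sum_{s<n}g(x_{s+1},q_s)\to\sum_i\pi_Q(i,Q)\,g(i,Q).$$

PROOF: By (1), the $s$th term has conditional mean $G(q_s)$, where $G(q)=\sum_i\pi_Q(i,q)g(i,q)$. By (A-1), replacing each term by this mean changes the average by $o(1)$. Since $G$ is continuous, the average of $G(q_s)$ tends to $G(Q)$. *Q.E.D.*

### A.2. *The Short Proofs*

PROOF OF THEOREM 1: *Part 1.* The bounded martingale $q_n$ converges almost surely to some $q_\infty$. Since $q_{n+1}=\mathbb E[Q\mid\Omega_{n+1}]$,

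$$\mathbb E\big[(q_{n+1}-q_n)\mathbf 1\{x_{n+1}=\overline K\}\mid\Omega_n\big]=q_n(1-q_n)\big[\pi_1(\overline K,q_n)-\pi_0(\overline K,q_n)\big]=:g(q_n).$$

By Lemma A-1, $g$ is continuous on $[0,1]$ and positive on $(0,1)$. Taking expectations and using bounded convergence gives $\mathbb E[g(q_\infty)]=0$, so $q_\infty\in\{0,1\}$. Hence $\mathbb E[(q_\infty-Q)^2]=\lim\mathbb E[q_n(1-q_n)]=0$.

*Part 2.* At any belief, each action is possible under both qualities or under neither, so $q_n>0$ for all $n$. Once $q_n\le\Delta$, nobody buys and the belief stays fixed. Hence $q_n\to0$ is impossible. *Q.E.D.*

PROOF OF THEOREM 2: Bayes' rule gives $\log l_n=\log l_0+\sum_{s<n}z(x_{s+1},q_s)$. By Theorem 1 and Lemma A-2, $\frac1n\log l_n$ tends to $\sum_i\pi_Q(i,Q)z(i,Q)$. This equals $-D_0$ when $Q=0$ and $D_1$ when $Q=1$. Complete learning also gives

$$\rho_n=(2Q-1)\tfrac1n\log l_n+o(1),\tag{A-2}$$

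so $\rho_n\to D_Q$. The limit is positive because $\pi_1(\overline K,Q)\ne\pi_0(\overline K,Q)$. *Q.E.D.*

PROOF OF THEOREM 3, PART 1: Let $c$ be the midpoint between $\max_q\pi_0(B,q)$ and $\min_q\pi_1(B,q)$. Let $\phi_n$ be the indicator that more than $cn$ of the first $n$ records lie in $B$. Under either quality, $\phi_n\ne Q$ requires this count to deviate from the sum of its conditional means by at least $n\delta/2$, in a specified direction. Among functions of $\Omega_n$, the conditional expectation $q_n$ has the least mean squared error. So (A-1) gives

$$\mathbb E[(q_n-Q)^2]\le\mathbb E[(\phi_n-Q)^2]=\mathbb P[\phi_n\ne Q]\le e^{-n\delta^2/2}.$$

Thus $\sum_n(q_n-Q)^2$ has finite expectation, and $q_n\to Q$ almost surely. *Q.E.D.*

Whenever $m=2$, we write $S_n$ for $S_n(2)$ and $q(k,n)$ for the belief when $S_n=k$. Under $\mathbb P_Q$, the count is a Markov chain that steps up from $(k,n)$ with probability $f_Q(q(k,n))$.

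PROOF OF THEOREM 3, NECESSITY IN PART 2: Drive the chains $S^0$ and $S^1$ for the two qualities by the same independent uniform variables. Each steps up when the current variable is below its step probability. When the chains meet, they face the same belief, so $S^0$ steps up only if $S^1$ does. Hence $S_n^1\ge S_n^0$ for all $n$. With learning on average, Lemma A-2 gives $S_n^Q/n\to f_Q(Q)$. Therefore $f_1(1)\ge f_0(0)$. *Q.E.D.*

### A.3. *The Boundary Case of Weak Separation*

For $m=2$, exchanging both the qualities and the categories replaces $f_Q(q)$ by $1-f_{1-Q}(1-q)$. This *symmetry* preserves (1), separation, and negative selection.

PROOF OF THEOREM 3, SUFFICIENCY IN PART 2: By part 1 we may assume $f_1(1)=f_0(0)=c$, so that $f_0\le c\le f_1$. By symmetry we may take $Q=0$. Fix $\epsilon\in(0,c)$. Bayes' rule and (A-1) give

$$\mathbb P_0[q_n>\epsilon,\ S_n\le(c-\epsilon)n]\le\epsilon^{-1}\,\mathbb P_1[S_n\le(c-\epsilon)n]\le\epsilon^{-1}e^{-2n\epsilon^2}.$$

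So almost surely there is an $n_0$ beyond which $S_n\le(c-\epsilon)n$ implies $f_0(q_n)\ge f_0(\epsilon)$.

Let $c_\epsilon=\min\{c-\epsilon,f_0(\epsilon)\}$ and $M_n=S_n-\sum_{s<n}f_0(q_s)$, which is $o(n)$ almost surely. For $n>n_0$, let $j$ be the last time in $[n_0,n]$ with $S_j>(c-\epsilon)j$, or $j=n_0$ if there is none. Then $S_j\ge c_\epsilon j-n_0$, and $f_0(q_s)\ge c_\epsilon$ for $j<s<n$. Hence

$$S_n\ge c_\epsilon n-n_0-1-2\max_{s\le n}|M_s|=c_\epsilon n-o(n).$$

Letting $\epsilon\to0$ gives $\liminf S_n/n\ge c$. The nonnegative terms $c-f_0(q_s)$ therefore have average tending to zero. Since $f_0$ is strictly decreasing, so do the terms $q_s$. *Q.E.D.*

PROOF FOR EXAMPLE 1: Let $X_n=2S_n-n$, and let $l_n(k)$ be the odds when $X_n=k$. Since $f_0(q)=1-f_1(1-q)$, induction gives $\mathbb P_0[X_n=k]=\mathbb P_1[X_n=-k]$. Thus $l_n(-k)=1/l_n(k)$, and in particular $l_n(0)=1$. For $q\ge1/2$,

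$$\frac{f_1(q)}{f_0(q)}=\frac{5-q}{4-q}\ge\frac97,\qquad\frac{1-f_1(q)}{1-f_0(q)}=\frac{3+q}{4+q}\ge\frac79.$$

Now $l_{n+1}(k)$ is a weighted average of $l_n(k-1)f_1/f_0$ and $l_n(k+1)(1-f_1)/(1-f_0)$, each evaluated at the belief of that predecessor. An unreachable predecessor has weight zero. By induction, $l_n(k)\ge(9/7)^k$ at every reachable $k\ge0$.

Under $\mathbb P_1$, the walk therefore steps up from $k\ge1$ with probability at most $r_k=\frac12+\frac18(7/9)^k$. Define

$$V(0)=0,\qquad V(k+1)-V(k)=\prod_{j=1}^k\frac{1-r_j}{r_j}.$$

These increments are bounded away from zero, because $\sum_j(r_j-\frac12)<\infty$. They also satisfy $r_k[V(k+1)-V(k)]=(1-r_k)[V(k)-V(k-1)]$. So $V(X_n)$, started at any time from a positive state and stopped at zero, is a nonnegative supermartingale. It converges, which forces the walk to reach zero. Almost surely, then, $X_n\le0$ and $q_n\le1/2$ infinitely often. *Q.E.D.*

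### A.4. *The Speed Under Summary Statistics*

If $Y_n\ge0$ and $\mathbb E[Y_n]\le1$ for all $n$, then $\sum_nY_n/n^2$ has finite expectation. Hence

$$\limsup\tfrac1n\log Y_n\le0\quad\text{almost surely}.\tag{A-3}$$

Learning is complete throughout this subsection, so Lemma A-2 and (A-2) apply.

PROOF OF THEOREM 4, PART 1: For the lower bound, apply (A-3) to $Y_n=(q_n-Q)^2e^{n\delta^2/2}$.

For the upper bound, let $\Lambda_n=\exp\sum_{s<n}z(x_{s+1},q_s)$. By (1), this is the likelihood ratio of the ordered record generated by customers who see only counts. Hence

$$\mathbb E_0[\Lambda_n/l_n]=\mathbb E_1[1/l_n]=1.$$

Under $\mathbb P_0$, Lemma A-2 gives $\frac1n\log\Lambda_n\to-D_0$, so (A-3) yields $\liminf\frac1n\log l_n\ge-D_0$. Under $\mathbb P_1$, use $l_n/\Lambda_n$ instead. *Q.E.D.*

Under Definition 2, every category has positive probability at every belief. Otherwise it would have probability zero under both qualities, by Lemma A-1. This would force $h_1(i,q)=h_0(i,q)$ for some $i$.

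PROOF OF THEOREM 4, PART 2: Take $Q=0$ and let $w(i)=\pi_0(i,0)/\pi_1(i,0)$. We first show that

$$\sum_i\pi_1(i,q)\,w(i)\le1\quad\text{for all }q.\tag{A-4}$$

Draw a category from $\boldsymbol\pi_1(q)$ in stages. At stage $i<m$, continue with probability $h=h_1(i,q)$, and otherwise stop at $i$. Write $b=h_0(i,0)$ and $b'=h_1(i,0)$. Then $w$ is the product, over the stages visited, of $b/b'$ for continuing and $(1-b)/(1-b')$ for stopping. Since $h\ge b'>b$, each factor has conditional mean

$$h\frac b{b'}+(1-h)\frac{1-b}{1-b'}=1-\frac{(h-b')(b'-b)}{b'(1-b')}\le1.$$

This proves (A-4).

The product $W_n=\prod_{s\le n}w(x_s)$ depends only on the counts. Hence $\mathbb E_0[l_nW_n]=\mathbb E_1[W_n]\le1$, by (1) and (A-4). Under $\mathbb P_0$, Lemma A-2 gives $\frac1n\log W_n\to D_0$. So (A-3) yields $\limsup\frac1n\log l_n\le-D_0$, which matches part 1.

For $Q=1$, use $w(i)=\pi_1(i,1)/\pi_0(i,1)$, with $h=h_0(i,q)$, $b'=h_0(i,1)$, and $b=h_1(i,1)$. Now $h\le b'<b$, so the same identity gives $\mathbb E_1[W_n/l_n]=\mathbb E_0[W_n]\le1$, and we conclude as before. *Q.E.D.*

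PROOF OF THEOREM 4, PART 3: By symmetry take $Q=0$. Let $\mu_Q(k,n)=\mathbb P_Q[S_n=k]$, and choose $\eta>0$ with $\eta\le f_0,f_1\le1-\eta$. Since $S_n/n\to\alpha$ almost surely, it suffices to show that

$$\mu_0(k,n)=e^{o(n)}\quad\text{and}\quad\mu_1(k,n)=e^{-nR_0+o(n)}\qquad\text{whenever }k/n\to\alpha.\tag{A-5}$$

We use three standard estimates.

- **(a)** A Binomial$(r,b)$ variable equals $k$ with probability between $(r+1)^{-1}e^{-rd(k/r\|b)}$ and $e^{-rd(k/r\|b)}$ (Cover and Thomas (2006, Theorem 11.1.4)).
- **(b)** For $k\le\beta n$, we have $\mu_1(k,n)\le e^{-nd(k/n\|\beta)}$. Indeed, $f_1\ge\beta$, so $S_n$ dominates a Binomial$(n,\beta)$ variable, whose lower tail obeys this bound (Hoeffding (1963, Theorem 1)).
- **(c)** Among the $r$-step paths joining two given points, at most a fraction $2re^{-2r^{1/3}}$ stray more than $r^{2/3}$ from the chord. This is a union bound over (A-1), which also holds for centered sums sampled without replacement (Hoeffding (1963, Section 6)).

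*Step 1: Paths with beliefs near zero.* Call $y\in[0,1]$ *pessimistic* if $q(k,n)\to0$ whenever $n\to\infty$ and $k/n\to y$. By compactness, the convergence is uniform as $k/n$ approaches a compact set of pessimistic points. Consider a path segment, ending by time $n$, whose fractions $S_s/s$ lie within $o(1)$ of such a set. Given its starting point, its $\mathbb P_Q$-probability is $e^{o(n)}$ times its probability under independent trials with parameter $f_Q(0)$, uniformly over such segments.

Now let $\sigma\in[0,1)$ and $v\in(0,1)$. Suppose $j/n\to\sigma$, $k'/n\to\sigma y$, and $k/n\to\sigma y+(1-\sigma)v$. If $(\sigma y+(t-\sigma)v)/t$ is pessimistic for every $t\in(\sigma,1]$, then

$$\mu_Q(k,n)\ge\mu_Q(k',j)\,e^{-n(1-\sigma)d(v\|f_Q(0))-o(n)}.\tag{A-6}$$

To see this, keep the paths from $(k',j)$ to $(k,n)$ that stay near the chord. By (c), these are at least half of all such paths for large $n$. Their first $\epsilon n$ steps lose at most a factor $\eta^{\epsilon n}$ relative to independent trials, and the preceding paragraph covers the remaining steps. Apply (a) and let $\epsilon\to0$.

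*Step 2: Every $y\in[0,y^*)$ is pessimistic.* Let $U(y)$ be the upper limit of $-\frac1n\log\mu_0(k,n)$ as $n\to\infty$ and $k/n\to y$. By (b), a point $y<y^*$ is pessimistic if $U(y)<d(y\|\beta)$. Following a single path gives

$$\mu_0(k,n)\ge\eta^{n-j}\mu_0(k',j)\quad\text{if }0\le k-k'\le n-j.\tag{A-7}$$

Take $j=\lfloor\sigma n\rfloor$ with $\sigma\in(0,1)$. Then $U(y)\le U(y')+(1-\sigma)\log(1/\eta)$ whenever $\sigma y'<y$ and $\sigma(1-y')<1-y$. Hence $U$ is continuous on $(0,1)$.

Because $S_j/j\to\alpha$, there are $k_j$ with $k_j/j\to\alpha$ and $\mu_0(k_j,j)\ge1/(2j+2)$. Applying (A-7) from these points and letting $\sigma\to1$ gives $U(\alpha)=0$. This is the first half of (A-5).

Consider the set $G=\{y\in(0,y^*):U(y)\le d(y\|\alpha)\}$. It contains $\alpha$ and is closed in $(0,y^*)$. It is also open. If $y\in G$, then $U(y)<d(y\|\beta)$, so by continuity every nearby $y'$ is pessimistic. Then (A-6) from the origin, with $\sigma=0$ and $v=y'$, gives $y'\in G$.

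Hence $G=(0,y^*)$, and all its points are pessimistic. So is $0$, because $\mu_0(k,n)\ge(1-\alpha)^{n-k}\eta^k$ gives $U(0)\le d(0\|\alpha)<d(0\|\beta)$. Continuity also gives $U(y^*)\le C$. By symmetry,

$$\mu_1(k,n)\ge e^{-nC-o(n)}\quad\text{whenever }k/n\to y^*.\tag{A-8}$$

*Step 3: The second half of (A-5).* Let $k/n\to\alpha$. The feasible pairs in (2) are given by $v\in[0,\alpha]$ and $\sigma=(\alpha-v)/(y^*-v)<1$. For $v>0$, apply (A-6) with $Q=1$, $y=y^*$, $j=\lfloor\sigma n\rfloor$, and $k'=\lfloor y^*j\rfloor$. Step 2 supplies its hypothesis. With (A-8), this gives

$$\mu_1(k,n)\ge e^{-n[\sigma C+(1-\sigma)d(v\|\gamma)]-o(n)}.$$

The bracket is continuous in $v$ on $[0,\alpha]$, so $\mu_1(k,n)\ge e^{-nR_0-o(n)}$.

For the reverse bound, fix $y\in(\alpha,y^*)$ and take $n$ large enough that $k<yn$. Classify paths to $(k,n)$ by the last time $j\ge0$ at which $S_j\ge yj$. At that time $S_j=\lceil yj\rceil$. By (b), this event has $\mathbb P_1$-probability at most $e^{-jC}$ for all but finitely many $j$. Afterward the fraction stays in the compact pessimistic set $[0,y]$. Step 1 and (a) give

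$$\mu_1(k,n)\le e^{o(n)}\sum_je^{-jC-(n-j)d(v_j\|\gamma)},\qquad v_j=\frac{k-\lceil yj\rceil}{n-j},$$

where the sum is over $j<n$ with $v_j\in[0,1]$.

Every limit point $(\sigma,v)$ of $(j/n,v_j)$ satisfies $\sigma y+(1-\sigma)v=\alpha$. So $\mu_1(k,n)\le e^{-nR(y)+o(n)}$, where $R(y)$ is the minimum in (2) with $y$ replacing $y^*$ in the constraint. Compactness gives $\liminf_{y\uparrow y^*}R(y)\ge R_0$, which completes (A-5). *Q.E.D.*

PROOF OF PROPOSITION 1: *Part 1.* The test $\phi_n$ is a function of the ordered record, so the proof of part 1 of Theorem 3 gives complete learning. The computation in the proof of Theorem 2 then gives speed $D_Q$. The comparison follows from Theorem 4.

*Part 2.* Drawing the category in stages gives

$$D\big(\boldsymbol\pi_Q(Q)\,\|\,\boldsymbol\pi_{1-Q}(q)\big)=\sum_{i<m}\Big(\sum_{j\ge i}\pi_Q(j,Q)\Big)\,d\big(h_Q(i,Q)\,\|\,h_{1-Q}(i,q)\big).$$

With positive selection, $h_{1-Q}(i,q)$ moves strictly away from $h_Q(i,Q)$ as $q$ moves from $Q$ to $1-Q$. Hence $D_Q<D_Q^*$.

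With $m=2$ and negative selection, a minimizer in (2) has $\sigma<1$ and $v\le\alpha<\beta<\gamma$. Convexity then gives

$$R_0>\sigma d(y^*\|\beta)+(1-\sigma)d(v\|\beta)\ge d(\alpha\|\beta)=D_0^*.$$

Symmetry gives $R_1>D_1^*$. *Q.E.D.*
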